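# Shannon Ciphers under Repeated Side-Channel Attacks: Exact Secure Rates and a Sharp Memory Threshold for Random Public Key Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oohama and Santoso studied a cipher whose key is observed once, through a discrete memoryless channel, by a device that records $nR_{\mathcal A}$ nats. We let the device take $T$ noisy traces and rewrite its $nR_{\mathcal A}$ nats of memory after each one. Between traces the key is updated by a fresh public random permutation. The device knows the present and past permutations free of charge, but not the future ones. For this update rule we determine the secure rate, except in a critical equality case, for every fixed $T$ and for $T\to\infty$ with $\log T=o(n)$. The cipher is universal and the converse is strong. For a uniform key and $T\to\infty$, the rate is $H(K)-\eta R_{\mathcal A}$ if $\eta R_{\mathcal A}<H(K|Z)$ and $[H(K)-R_{\mathcal A}]^+$ if $\eta R_{\mathcal A}>H(K|Z)$, where $\eta$ is a strong data processing constant. Below the threshold, secrecy survives exponentially many traces. For a uniform binary key and an erasure channel, below the threshold and with $T\ge 2nR_{\mathcal A}$, no update rule driven by public randomness attains a higher rate.

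## I. Introduction

We study source encryption when the key leaks many times. In the framework of Oohama and Santoso [1], [2], which builds on [3], [4], an adversary observes the key through a noisy channel $W$ and keeps a rate-limited record of the observation. The secure rate is given by the one helper source coding region. The aim of [1] is a single cipher that works for every source, channel and measurement device.

That framework contains one measurement, whereas side-channel attacks normally collect many. Repetition can remove the whole benefit of noise. Suppose that a uniform key stays unchanged and the rows of $W$ are distinct. Then $O(\log n)$ traces reveal any chosen key symbol. The device eventually fills its memory with exact key symbols, and the secure rate falls to $[H(K)-R_{\mathcal A}]^+$.

In this paper we ask how much of the protection given by noise can be kept without any new secret randomness. We update the key by public random permutations and prove the following.

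1. We find the exact secure rate of this update rule for fixed $T$ and for subexponentially growing $T$, outside a critical case. For a uniform key and growing $T$, the one helper curve is replaced by its tangent at $R_{\mathcal A}=0$, up to the memory rate $H(K|Z)/\eta$. Beyond that rate the device can identify the key.
2. We prove a converse for every update rule driven by public randomness, when $T\ge2nR_{\mathcal A}$. For a uniform binary key and an erasure channel, it matches the first result below the threshold.

For example, take a uniform key of $n$ bits, a binary symmetric channel with crossover probability $0.4$, and a device with $10n$ bits of memory. A static key is lost completely. With the updates, every rate below $0.6$ bit stays secure for exponentially many traces. The threshold lies at about $24.3n$ bits of memory.

The difficulty is that the device may forget and replace what it has stored, and may adapt this processing to the known permutations. The traces together typically determine the key, so a bound on the final record alone cannot give the result. We show that, below the threshold, such processing gives no advantage in rate over quantizing each trace separately.

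## II. Problem Formulation

### A. Preliminaries

Let $\mathcal X$ be a finite field, $\mathcal Z$ a finite set, and $W:\mathcal X\to\mathcal Z$ a channel. We delete outputs that no input can produce. The plaintext $X^n\sim p_X^n$ and the key $K^n\sim p_K^n$ are independent and take values in $\mathcal X^n$.

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $N=|\mathcal X|^n$. The uniform distribution on $\mathcal X$ is $u$. Bold letters denote random blocks of length $n$.

### B. Basic System Description

*Key updates.* The sender and receiver hold a register $\mathbf K_1=K^n$. At each time $t=2,\dots,T$ a nonce $V_t$ is published, and both set
$$\mathbf K_t=\chi_t(\mathbf K_{t-1},V^t),\qquad V^t=(V_2,\dots,V_t).$$
The nonces are finite-valued. They are independent of each other and of the key, the plaintext and the channel noise. An *update rule* consists of their distributions and the maps $\chi_t$. In the *random permutation rule*, $V_t$ is a uniform permutation $\Pi_t$ of the set $\mathcal X^n$, and $\mathbf K_t=\Pi_t(\mathbf K_{t-1})$.

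*Side-channel attacks.* At each time $t=1,\dots,T$, the trace $\mathbf Z_t$ is the output of $W^n$ for the input $\mathbf K_t$, with fresh noise. A *device* starts from a constant $M_0$ and computes
$$M_t=\varphi_t(M_{t-1},\mathbf Z_t,V^t)\in\mathcal M,\qquad |\mathcal M|=\lfloor e^{nR_{\mathcal A}}\rfloor,\quad R_{\mathcal A}>0 .$$
The maps $\varphi_t$ are arbitrary. Thus memory is limited only between traces, and the nonces occupy none of it. Randomized devices are covered by fixing their coins. As in [1], only the key register leaks, and computations do not.

*Encryption.* After the last trace one more nonce $V_{T+1}$ is published. Put $V=V^{T+1}$. A *cipher* sends $C=\Phi(\mathbf K_T,X^n,V)$ and decrypts it as $\Psi(\mathbf K_T,C,V)$.

### C. Security Criterion and Problem Set Up

Let $p_{\rm e}=\Pr\{\Psi(\mathbf K_T,C,V)\ne X^n\}$. We use the maximum mutual information criterion of [2]:
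$$\Delta=\max_{\varphi_1,\dots,\varphi_T}\ \max_{p_{\overline X^n}} I\big(\overline X^n;\Phi(\mathbf K_T,\overline X^n,V)\,\big|\,M_T,V\big).$$
Here $\overline X^n$ is any plaintext independent of the key, the nonces and the noise. We seek the threshold on $H(X)$ below which $p_{\rm e}$ and $\Delta$ can both vanish, and call it the *secure rate*.

*Remark 1.* The last nonce makes the order of choices explicit. The random coding argument in [1] selects an affine encoder for a given device. The opposite order can fail: if $W$ is noiseless, a device that knows the encoder can store a symbol of the pad.

## III. Previous Results

### A. A Single Trace

For a distribution $p$ on $\mathcal X$, let $(Y,Z)\sim(p,W)$, and define
$$J_p(r)=\max\{I(Y;U):U\leftrightarrow Z\leftrightarrow Y,\ I(Z;U)\le r\},\qquad \eta(p)=\lim_{r\downarrow0}\frac{J_p(r)}r .$$
It suffices to take $|\mathcal U|\le|\mathcal Z|+1$. We use the following known facts.

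**Property 1.**

a) $J_p$ is concave, nondecreasing and 1-Lipschitz. Moreover $J_p(r)\le\min\{r,I(Y;Z)\}$ and $J_p(\log|\mathcal Z|)=I(Y;Z)$.

b) ([7], [8]) $\eta(p)$ is the least constant such that
$$D(q_Y\|p)\le\eta(p)D(q_Z\|p_Z)$$
for all $q_Z\ll p_Z$, where $q_Y=\sum_zq_Z(z)p_{Y|Z}(\cdot|z)$. It is at least the squared maximal correlation of $(Y,Z)$. For a binary symmetric channel with crossover probability $\varepsilon$, $\eta(u)=(1-2\varepsilon)^2$.

c) ([5], [6]) Let $r\ge0$, $\epsilon>0$ and $(\mathbf Y,\mathbf Z)\sim(p,W)^n$. There are maps $f$ on $\mathcal Z^n$ with at most $e^{nr}$ values, and lists $\mathcal L(a)\subseteq\mathcal X^n$ of size at most $e^{n[H(p)-J_p(r)+\epsilon]}$, such that $\Pr\{\mathbf Y\in\mathcal L(f(\mathbf Z))\}\to1$.

Part c) is the direct theorem of one helper source coding. The list consists of the decoder outputs for a fixed helper message.

For $T=1$ the secure rate is $H(K)-J_{p_K}(R_{\mathcal A})$ [2]–[4], understood as in Remark 1. Exponential secrecy rests on Oohama's exponential strong converse [9]. The tight strong converse exponent is due to Takeuchi and Watanabe [10].

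### B. Many Observations

Raz [11] proved time-space lower bounds for a large class of learning problems. For parity with noise, the bound of [12] was recently improved to the optimal order in [13]; see also [14]. That line of work charges the learner for remembering its inputs, and estimates memory up to constant factors. Here the inputs, namely the nonces, are free, and we determine the leading constant.

The function $J_p$ also governs relays that do not know the codebook [15]. Our device does know it. Updating keys with public nonces is the idea of fresh re-keying [16]. Information-theoretic refreshing schemes such as [17], [18] consume private randomness, which we do not allow.

## IV. Main Results

Set $\eta=\eta(u)$, and let $I_W$ be $I(Y;Z)$ for uniform $Y$. Define $L_1=J_{p_K}$ and
$$L_\tau(r)=\max_{r_1+r_2=r}\Big\{J_{p_K}(r_1)+(\tau-1)J_u\Big(\frac{r_2}{\tau-1}\Big)\Big\},\qquad 2\le\tau<\infty,$$
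$$L_\infty(r)=\max_{r_1+r_2=r}\{J_{p_K}(r_1)+\eta r_2\},$$
where $r_1,r_2\ge0$. These functions are nondecreasing and 1-Lipschitz, and $L_\tau\uparrow L_\infty$.

We use the convention $\infty-1=\infty$. Call $(R_{\mathcal A},\tau)$ *subcritical* if $\tau=1$ or
$$L_{\tau-1}(R_{\mathcal A})+I_W<H(K).\tag{1}$$
Call it *supercritical* if $\tau\ge2$ and the reverse strict inequality holds. Set
$$S_\tau(R_{\mathcal A})=\begin{cases}H(K)-L_\tau(R_{\mathcal A})&\text{in the subcritical case},\\ [H(K)-R_{\mathcal A}]^+&\text{in the supercritical case}.\end{cases}$$
We have $S_\tau\ge0$, because $L_1\le H(K)$ and $L_\tau\le L_{\tau-1}+I_W$.

**Theorem 1.** Use the random permutation rule. Let $\tau\in\{1,2,\dots,\infty\}$, and let $(R_{\mathcal A},\tau)$ be subcritical or supercritical.

a) For each $R>0$ there are ciphers of ciphertext rate at most $R$, depending only on $(n,R,\mathcal X)$, with the following property. If $H(X)<R<S_\tau(R_{\mathcal A})$, then for some $c>0$, all large $n$ and all $T\le\min\{\tau,e^{cn}\}$,
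$$p_{\rm e}\le e^{-cn},\qquad\Delta\le e^{-cn}.$$

b) Let $T=\tau$ if $\tau$ is finite, and $T=T_n\to\infty$ otherwise. If $H(X)>S_\tau(R_{\mathcal A})$, then every sequence of ciphers with $\limsup p_{\rm e}<1$ has $\liminf\Delta/n>0$.

c) Parts a) and b) also hold for a permutation rule whose nonces $V_2,\dots,V_T$ have $O(n)$ nats each. This rule depends only on $n$, $R_{\mathcal A}$ and the alphabets.

For a uniform key, concavity gives $L_\tau(r)=\tau J_u(r/\tau)$ and $L_\infty(r)=\eta r$. Hence we have the following.

**Corollary 1.** For a uniform key, the random permutation rule, and $T\to\infty$ with $\log T=o(n)$, the secure rate is
$$\begin{cases}H(K)-\eta R_{\mathcal A}&\text{if }\eta R_{\mathcal A}<H(K|Z),\\ [H(K)-R_{\mathcal A}]^+&\text{if }\eta R_{\mathcal A}>H(K|Z).\end{cases}$$

Our second theorem applies to every update rule. Set $\eta_h=\inf\{\eta(p):H(p)\ge h\}$.

**Theorem 2.** Let $T\ge2nR_{\mathcal A}$. Suppose that $0<h<H(X)$ and $h+\eta_hR_{\mathcal A}>H(K)$. Then every sequence of update rules and ciphers with $p_{\rm e}\to0$ has $\liminf\Delta/n>0$.

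**Corollary 2.** Let the key be uniform and binary, $T\ge2nR_{\mathcal A}$, and $\log T=o(n)$.

a) For the erasure channel with erasure probability $\varepsilon\in(0,1)$,
$$\eta=\max\Big\{1-\varepsilon,\ \frac1{1-\log_2(1-\varepsilon)}\Big\}.\tag{2}$$
If $\eta R_{\mathcal A}<\varepsilon\log2$, the largest secure rate over all update rules is $\log2-\eta R_{\mathcal A}$.

b) Consider the binary symmetric channel with crossover probability $\varepsilon\in(0,1/2)$, and let $p_X=(\beta,1-\beta)$ satisfy $H(X)\ge I_W$. Put $R^*=(\log2-H(X))/(1-2\varepsilon)^2$. The random permutation rule permits reliable and secure transmission for all $R_{\mathcal A}<R^*$. No update rule does so for $R_{\mathcal A}>R^*/(4\beta(1-\beta))$.

*Remark 2.* The rule in Theorem 1 c) uses a nonexplicit table of exponential size. We do not settle equality in (1), schedules known to the device in advance, or the best update rule for a general channel.

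## V. Proof of Theorem 1

We replace the permuted keys, one at a time, by independent uniform blocks. We then apply a strong converse whose constants do not grow with the number of blocks.

### A. Random Permutations and Mixtures

Let $Q=|\mathcal M||\mathcal Z|^n$ and $0<\theta\le1$. A family $g=(g_1,\dots,g_Q)$ of functions on $\mathcal X^n\times\mathcal X^n$ is *$\theta$-spread* if
$$0\le g_j\le\theta,\qquad \frac1N\sum_{k,y}g_j(k,y)\le1\quad\text{for all }j.$$
For a probability vector $\lambda$, a number $\gamma\ge0$ and a map $\pi:\mathcal X^n\to\mathcal X^n$, define
$$\Theta_{\lambda,\gamma}(k,y)=\Big[\sum_j\lambda_jg_j(k,y)-\gamma\Big]^+,$$
$$\operatorname{Dev}(\pi,g)=\sup_{\lambda,\gamma}\sum_k\Big\{\Theta_{\lambda,\gamma}(k,\pi(k))-\frac1N\sum_y\Theta_{\lambda,\gamma}(k,y)\Big\}.\tag{3}$$
This quantity is nonnegative. By homogeneity, for any nonnegative vector $\lambda$ the sum in (3) is at most $\|\lambda\|_1\operatorname{Dev}(\pi,g)$.

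**Proposition 1.** A uniform permutation $\Pi$ of $\mathcal X^n$ has the following properties.

- (P1) For $k\ne k'$, the pair $(\Pi(k),\Pi(k'))$ is uniform on ordered pairs of distinct elements.
- (P2) For every $\theta\in(0,1]$ and every $\theta$-spread $g$,
$$\mathbf E\operatorname{Dev}(\Pi,g)\le\xi(\theta):=10\sqrt\theta\,\log(9QN)+1/N.$$

Some random permutation specified by a nonce of $O(\log(QN))$ nats also has both properties.

The proof is given in Appendix A. The supremum in (3) lies inside the expectation, which will allow the device to depend on $\Pi$. From now on we use only (P1) and (P2). Part c) of the theorem therefore follows together with a) and b).

Set $\Lambda_t=\Pi_t\circ\cdots\circ\Pi_2$, so that $\mathbf K_t=\Lambda_t(K^n)$. Composition with a fixed permutation only relabels the arguments of $g$. Hence $\Lambda_t$ satisfies (P1) and (P2) conditionally on $V^{t-1}$.

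### B. The Reference Experiment

In the *reference experiment*, $\mathbf Y_1\sim p_K^n$, the blocks $\mathbf Y_2,\mathbf Y_3,\dots$ are uniform, and all blocks are independent. The trace $\mathbf Z_j$ is the output of $W^n$ for the input $\mathbf Y_j$.

**Proposition 2.** For $\sigma\in\{1,2,\dots,\infty\}$ and $\epsilon>0$ there is $c>0$ with the following property. For every $n$, every finite $t\le\sigma$, and every function $M$ of $(\mathbf Z_1,\dots,\mathbf Z_t)$ with at most $e^{nR_{\mathcal A}}$ values, the reference experiment satisfies
$$\Pr\Big\{\log\frac{P(M|\mathbf Y_1,\dots,\mathbf Y_t)}{P(M)}>n[L_\sigma(R_{\mathcal A})+\epsilon]\Big\}\le e^{-cn}.$$

The proof is given in Appendix B.

### C. A Key Proposition

**Proposition 3.** Let $(R_{\mathcal A},\tau)$ be subcritical and $\delta>0$. There is $c>0$ such that, for all large $n$, all $T\le\min\{\tau,e^{cn}\}$ and all devices,
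$$\Pr\big\{p(K^n|M_T,V^T)>e^{-n[S_\tau(R_{\mathcal A})-\delta]}\big\}\le e^{-cn}.\tag{4}$$

*Proof.* Write $L_\sigma$ for $L_\sigma(R_{\mathcal A})$. Choose $0<\epsilon\le\delta/3$. If $\tau\ge2$, require also that $4\epsilon\le H(K)-I_W-L_{\tau-1}$. Set
$$\theta=e^{-n\epsilon},\qquad\gamma_\sigma=e^{-n[H(K)-L_\sigma-2\epsilon]},\qquad w(z)=\frac1N\sum_yW^n(z|y).$$

Fix the nonces. The device becomes a sequence of maps $f_t:\mathcal M\times\mathcal Z^n\to\mathcal M$. Let $P_t(k,a)$ be the true law of $(K^n,M_t)$. Let $\nu_t$ be the law of the memory at time $t$ when the same maps are run in the reference experiment. Both depend only on $V^t$. Below, $\mathbf E$ averages over the nonces.

*Step 1: A trimmed law.* Put $\mu_1=P_1$. For $t\ge2$ define
$$\rho_t(a)=\nu_{t-1}(a)+\sum_k\mu_{t-1}(k,a),$$
$$b_t(a,z;k,y)=\min\{\mu_{t-1}(k,a)W^n(z|y),\ \theta\rho_t(a)w(z)\},$$
$$\mu_t(k,a')=\sum_{(a,z):\,f_t(a,z)=a'}b_t(a,z;k,\Lambda_t(k)).$$
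By induction, $\mu_t\le P_t$ and $\mu_t$ depends only on $V^t$. In particular $\sum_a\rho_t(a)\le2$. The trimming plays the role of the truncated paths in [11]. Set
$$G_t(\gamma)=\sum_{k,s}[\mu_t(k,s)-\gamma\nu_t(s)]^+ .$$

*Step 2: Comparison with the reference experiment.* We claim that for some $c_1>0$, all large $n$, $\sigma\in\{\tau-1,\tau\}$ and $1\le t\le\min\{\sigma,T\}$,
$$\mathbf E\,G_t(\gamma_\sigma)\le e^{-c_1n}+2t\,\xi(\theta).\tag{5}$$

Fix $t$ and $\gamma=\gamma_\sigma$. Suppose that the memory is $a$ at time $j$ and the later channel inputs are $y_{j+1}^t$. Let $B_j(s|a,y_{j+1}^t)$ be the probability that $f_{j+1},\dots,f_t$ then lead to $s$. Define
$$G^{(j)}=\mathrm E_{\mathbf Y_{j+1}^t}\sum_{k,s}\Big[\sum_a\mu_j(k,a)B_j(s|a,\mathbf Y_{j+1}^t)-\gamma\nu_t(s)\Big]^+,$$
where the blocks $\mathbf Y_{j+1},\dots,\mathbf Y_t$ are independent and uniform. Then $G^{(t)}=G_t(\gamma)$. At the other end, with probabilities taken in the reference experiment,
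$$\begin{aligned}
G^{(1)}&\le\Pr\{p_K^n(\mathbf Y_1)P(M_t|\mathbf Y_1^t)>\gamma\nu_t(M_t)\}\\
&\le\Pr\{p_K^n(\mathbf Y_1)>e^{-n[H(K)-\epsilon]}\}+\Pr\Big\{\frac{P(M_t|\mathbf Y_1^t)}{\nu_t(M_t)}>e^{n[L_\sigma+\epsilon]}\Big\}\overset{(a)}\le e^{-c_1n}.
\end{aligned}$$
Step (a) follows from Hoeffding's inequality and Proposition 2. It holds for every value of the nonces.

Now let $2\le j\le t$. Define a family indexed by $(a,z)\in\mathcal M\times\mathcal Z^n$:
$$g_{a,z}(k,y)=\frac{b_j(a,z;k,y)}{\rho_j(a)w(z)},$$
with $g_{a,z}=0$ if $\rho_j(a)=0$. This family depends only on $V^{j-1}$. It is $\theta$-spread, because $g_{a,z}\le\theta$ and
$$\frac1N\sum_{k,y}g_{a,z}(k,y)\le\frac{\sum_k\mu_{j-1}(k,a)}{\rho_j(a)}\le1.$$
For fixed $s$ and $y_{j+1}^t$, put
$$\lambda^s_{a,z}=\rho_j(a)w(z)B_j(s|f_j(a,z),y_{j+1}^t).$$
Then $\sum_s\|\lambda^s\|_1\le2$, and the definitions give
$$\sum_{a,z}\lambda^s_{a,z}g_{a,z}(k,\Lambda_j(k))=\sum_a\mu_j(k,a)B_j(s|a,y_{j+1}^t),$$
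$$\sum_{a,z}\lambda^s_{a,z}g_{a,z}(k,y_j)\le\sum_a\mu_{j-1}(k,a)B_{j-1}(s|a,y_j^t)\quad\text{for all }y_j.$$
Apply (3) with weights $\lambda^s$ and threshold $\gamma\nu_t(s)$. Summing over $s$ and averaging over $y_{j+1}^t$ yields
$$G^{(j)}\le G^{(j-1)}+2\operatorname{Dev}(\Lambda_j,g).$$
The weights and thresholds may depend on $V_j,\dots,V_t$, since (3) takes the supremum over them. By (P2), applied conditionally on $V^{j-1}$, we have $\mathbf E\operatorname{Dev}(\Lambda_j,g)\le\xi(\theta)$. Summing over $j$ proves (5).

*Step 3: Little mass is trimmed.* For $2\le t\le T$,
$$\|\mu_{t-1}\|_1-\|\mu_t\|_1=\sum_{k,a,z}\big[\mu_{t-1}(k,a)W^n(z|\Lambda_t(k))-\theta\rho_t(a)w(z)\big]^+ .$$
Call $(y,z)$ *ordinary* if $W^n(z|y)\le e^{n(I_W+\epsilon)}w(z)$. For such a pair, our choice of $\epsilon$ gives
$$\theta\rho_t(a)w(z)\ge e^{-n(I_W+2\epsilon)}\nu_{t-1}(a)W^n(z|y)\ge\gamma_{\tau-1}\nu_{t-1}(a)W^n(z|y).$$
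This is where (1) is used. The terms with $(\Lambda_t(k),z)$ ordinary therefore contribute at most $G_{t-1}(\gamma_{\tau-1})$.

Given $V^{t-1}$, each $\Lambda_t(k)$ is uniform. So the remaining terms contribute, on average, at most the probability that a pair drawn from $(u,W)^n$ is not ordinary. By Hoeffding's inequality this is at most $e^{-c_1n}$, after decreasing $c_1$. With (5) we obtain
$$\mathbf E[1-\|\mu_T\|_1]\le2(T-1)\big(e^{-c_1n}+T\xi(\theta)\big).\tag{6}$$

*Step 4: Conclusion.* Let $\mathcal B=\{(k,a):P_T(k|a)>\gamma_\tau e^{n\epsilon}\}$. For each $a$, at most $(\gamma_\tau e^{n\epsilon})^{-1}$ keys $k$ have $(k,a)\in\mathcal B$. Hence
$$P_T(\mathcal B)\le1-\|\mu_T\|_1+\mu_T(\mathcal B)\le1-\|\mu_T\|_1+G_T(\gamma_\tau)+e^{-n\epsilon}.$$
By (5), (6) and $3\epsilon\le\delta$, the probability in (4) is at most
$$2Te^{-c_1n}+2T^2\xi(\theta)+e^{-n\epsilon}.$$
Finally $\xi(\theta)=O(ne^{-n\epsilon/2})+1/N$, so (4) holds for small enough $c$. ∎

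### D. The Direct Part

The bound (4) also holds in the supercritical case whenever $S_\tau>0$. Indeed, $p(k|a,v)\le p_K^n(k)/p(a|v)$, and outside an event of exponentially small probability,
$$p_K^n(K^n)\le e^{-n[H(K)-\delta/2]},\qquad p(M_T|V^T)\ge e^{-n[R_{\mathcal A}+\delta/2]}.$$

We use the construction of [1], [2] with a public hash. Let $m=\lfloor nR/\log|\mathcal X|\rfloor$. Let $\phi:\mathcal X^n\to\mathcal X^m$ be the standard universal source encoder, whose error probability decays exponentially whenever $H(X)<R$ [19, Ch. 2]. Let $V_{T+1}$ be a uniform $n\times m$ matrix $A$, and send
$$C=\phi(X^n)\oplus\mathbf K_TA.$$
The receiver subtracts the pad and decodes, which gives the bound on $p_{\rm e}$.

Put $O=(M_T,V^T)$. For every device and every plaintext distribution, the leakage is at most
$$m\log|\mathcal X|-H(\mathbf K_TA|O,A)=\mathrm E\log\big[|\mathcal X|^mp(\mathbf K_TA|O,A)\big]\overset{(a)}\le\mathrm E\log\big[1+e^{nR}p(\mathbf K_T|O)\big].$$
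Step (a) is the usual hashing argument [20]. It uses Jensen's inequality over $A$ and $\Pr\{kA=k'A\}=|\mathcal X|^{-m}$ for $k\neq k'$.

Since $\Lambda_T$ is a known bijection, $p(\mathbf K_T|O)=p(K^n|O)$. Apply (4) with $\delta=(S_\tau-R)/2$. We get $\Delta\le e^{-n\delta}+(nR+1)e^{-cn}$, which proves part a) after decreasing $c$. ∎

### E. The Converse Part

**Lemma 1.** Consider any update rule and let $h<H(X)$. Suppose that for some device there are lists $\mathcal L(M_T,V^T)$ of size at most $e^{nh}$ with
$$\liminf\big(\Pr\{\mathbf K_T\in\mathcal L\}-p_{\rm e}\big)>0.$$
Then $\liminf\Delta/n>0$.

*Proof.* Fix $h<h_1<H(X)$. Consider the event that $p_X^n(X^n)\le e^{-nh_1}$ and $X^n=\Psi(k,C,V)$ for some $k\in\mathcal L$. For large $n$ its probability is at least some $\alpha>0$. If $X^n$ were independent of $(C,M_T,V)$, its probability would be at most $e^{-n(h_1-h)}$. Data processing gives
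$$\Delta\ge I(X^n;C,M_T,V)\ge\alpha n(h_1-h)-\log2.\qquad∎$$

*The subcritical case.* Choose a finite $t\le\tau$ with $H(K)-L_t(R_{\mathcal A})<H(X)$, and an optimal split $(r_1,r_2)$ for $L_t(R_{\mathcal A})$. The device applies Property 1 c) to the first trace at rate $r_1$, and to each of the next $t-1$ traces at rate $r_2/(t-1)$. It stores the $t$ indices and ignores later traces.

The indices specify lists $\mathcal L_1,\dots,\mathcal L_t$. With probability tending to one, $K^n$ belongs to
$$\mathcal L=\{k\in\mathcal L_1:\Lambda_j(k)\in\mathcal L_j\text{ for }2\le j\le t\}.$$
Condition on the registers and the traces. By (P1), for each $k\ne K^n$ the values $\Lambda_j(k)$, $j\ge2$, are independent and uniform on $\mathcal X^n\setminus\{\mathbf K_j\}$. Therefore
$$\mathrm E\,|\mathcal L\setminus\{K^n\}|\le2^te^{n[H(K)-L_t(R_{\mathcal A})+t\epsilon]}.\tag{7}$$
For small $\epsilon$, Markov's inequality gives an $h<H(X)$ such that $\Pr\{|\mathcal L|\le e^{nh}\}\to1$. Apply Lemma 1 to $\Lambda_T(\mathcal L)$, replacing oversized lists by the empty set.

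*The supercritical case.* Choose a finite $t\le\tau-1$ with $L_t(R_{\mathcal A})+I_W>H(K)$, and run the same attack for $t$ traces. At time $t+1$ the device also has the whole trace $\mathbf Z_{t+1}$. Property 1 c) with $r=\log|\mathcal Z|$ supplies one more list, which need not be stored.

This list multiplies the right side of (7) by at most $2e^{-n(I_W-\epsilon)}$, and the product tends to zero for small $\epsilon$. Thus the device identifies $K^n$ with probability tending to one.

Partition the typical set of $p_K^n$ into $|\mathcal M|$ nearly equal cells. The device overwrites its memory with the index of the cell containing $K^n$, and keeps it. That cell has size at most $e^{n([H(K)-R_{\mathcal A}]^++\epsilon)}$. Lemma 1 completes the proof of part b). ∎

## VI. Proofs of Theorem 2 and Corollary 2

The next lemma gives an efficient measurement of any register with high entropy, however its symbols are correlated. Its proof is given in Appendix C.

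**Lemma 2.** Let $0<h<h'$ and $0<\kappa<\eta_h$. There is an integer $b$ such that the following holds for all large $n$. Let $\mathbf Y\in\mathcal X^n$ satisfy $H(\mathbf Y)\ge nh'$, and let $\mathbf Z$ be its output through $W^n$. Then some map $f$ from $\mathcal Z^n$ into a prefix-free set of binary strings, of lengths between $1$ and $b$, satisfies
$$I(\mathbf Y;f(\mathbf Z))\ge\kappa(\log2)\,\mathrm E|f(\mathbf Z)|.$$

*Proof of Theorem 2.* If $\eta_h=0$, then $H(K)<h$, and Lemma 1 applies to the image of the typical key set. Otherwise choose $0<\kappa<\eta_h$ with $h+\kappa R_{\mathcal A}>H(K)$, and choose $h<h'<h''<H(X)$. Put $\ell=\lfloor nR_{\mathcal A}/\log2\rfloor-b$.

The memory is a binary string, initially empty. At time $t$ the device computes the law of $\mathbf K_t$ given the actual values of $(M_{t-1},V^t)$. If its entropy is at least $nh'$ and $|M_{t-1}|<\ell$, the device appends $f(\mathbf Z_t)$, with $f$ given by Lemma 2 for this law. Otherwise it does nothing.

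Fewer than $2^{\ell+b}\le e^{nR_{\mathcal A}}$ strings occur. By the prefix property, $(M_t,V^t)$ determines all earlier memories. An update cannot increase the conditional entropy of the register. Summing the inequality of Lemma 2 over time therefore gives
$$H(\mathbf K_T|M_T,V^T)\le nH(K)-\kappa(\log2)\,\mathrm E|M_T|.\tag{8}$$

Let $\alpha$ be the probability that the entropy of $\mathbf K_T$, given the actual values of $(M_T,V^T)$, is below $nh'$. Once the device stops because of low entropy, the entropy stays low. Since $T\ge\ell$, we have $|M_T|\ge\ell$ whenever the final entropy is at least $nh'$. Thus (8) gives
$$(1-\alpha)\big(h'+\kappa R_{\mathcal A}-o(1)\big)\le H(K),$$
so $\liminf\alpha>0$.

The list $\{k:p_{\mathbf K_T|M_TV^T}(k|M_T,V^T)\ge e^{-nh''}\}$ has size at most $e^{nh''}$. By Markov's inequality it contains $\mathbf K_T$ with probability at least $\alpha(1-h'/h'')$. Lemma 1 finishes the proof. ∎

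*Proof of Corollary 2.* Appendix D proves (2), and shows that $\eta_h=\eta$ for the erasure channel when $0<h\le\log2$. Since $H(K|Z)=\varepsilon\log2$, part a) follows from Corollary 1 and Theorem 2.

For part b), the conditions $R_{\mathcal A}<R^*$ and $H(X)\ge I_W$ imply (1) and $H(X)<S_\infty(R_{\mathcal A})$. So Theorem 1 a) applies. For the input distribution $(x,1-x)$, the squared correlation of $Y$ and $Z$ is at least $4x(1-x)(1-2\varepsilon)^2$. Use Property 1 b) and let $h\uparrow H(X)$ in Theorem 2. ∎

## Appendix

### A. Proof of Proposition 1

The statement is in the spirit of dense model theorems [21]. The use of contraction follows Talagrand's sparsification argument [22].

We need two standard inequalities. Let $\omega$ be convex and increasing on $[0,\infty)$, and let $\zeta_k$ be independent uniform signs.

- *Symmetrization* [23, Lemma 2.3.1]. For independent bounded processes $x_k(\lambda)$,
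$$\mathrm E\,\omega\Big(\sup_\lambda\Big|\sum_k(x_k(\lambda)-\mathrm Ex_k(\lambda))\Big|\Big)\le\mathrm E\,\omega\Big(2\sup_\lambda\Big|\sum_k\zeta_kx_k(\lambda)\Big|\Big).$$
- *Contraction* [24, Theorem 4.12]. If $\psi$ is 1-Lipschitz, $\psi(0)=0$ and $\mathcal S\subset\mathbb R^N$ is bounded, then
$$\mathrm E\,\omega\Big(\tfrac12\sup_{x\in\mathcal S}\Big|\sum_k\zeta_k\psi(x_k)\Big|\Big)\le\mathrm E\,\omega\Big(\sup_{x\in\mathcal S}\Big|\sum_k\zeta_kx_k\Big|\Big).$$

*Random functions.* Let $F:\mathcal X^n\to\mathcal X^n$ have independent uniform values. For fixed $\gamma\geq0$, let $D_\gamma$ be the supremum over $\lambda$ of the sum in (3) with $\pi=F$. Apply the two inequalities with $\psi(x)=[x-\gamma]^+$. The absolute value of a linear function of $\lambda$ is largest at a vertex of the simplex. With $s=1/(4\sqrt\theta)$ we get
$$\mathrm Ee^{sD_\gamma}\le\mathrm E\exp\Big(4s\max_j\Big|\sum_k\zeta_kg_j(k,F(k))\Big|\Big)\le2\sum_j\prod_k\mathrm E\cosh\frac{g_j(k,F(k))}{\sqrt\theta}\overset{(a)}\le2eQ.$$
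Step (a) uses $\cosh x\le1+x^2$ on $[0,1]$, the bound $g_j^2/\theta\le g_j$, and $\sum_k\mathrm Eg_j(k,F(k))\le1$.

For $\gamma\ge\theta$ the sum in (3) vanishes. Rounding $\gamma\le\theta$ down to a multiple of $\theta/N$ changes that sum by at most $\theta$. There are $N+1$ such multiples, so
$$\mathrm E\operatorname{Dev}(F,g)\le\theta+4\sqrt\theta\log\big(2eQ(N+1)\big)\le5\sqrt\theta\log(9QN).\tag{9}$$

*Uniform permutations.* We construct $\Pi$ from $F$. For each $y$ in the image of $F$, choose one preimage $k$ uniformly and set $\Pi(k)=y$. Match the remaining arguments to the remaining values uniformly at random.

The law of $(F,\Pi)$ is invariant under separate relabelings of arguments and values. Hence $\Pi$ is uniform. The maps $F$ and $\Pi$ agree at exactly as many points as there are values in the image of $F$. So, given $\Pi$, the value $F(k)$ equals $\Pi(k)$ with probability $1-(1-1/N)^N$, and all other values are equally likely.

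The conditional law of $F(k)$ is thus a mixture of the uniform law and the point mass at $\Pi(k)$. The point mass has weight $1-(1-1/N)^{N-1}\ge1/2$. The uniform part contributes zero to the sum in (3). Jensen's inequality now gives
$$\tfrac12\operatorname{Dev}(\Pi,g)\le\mathrm E[\operatorname{Dev}(F,g)\,|\,\Pi].$$
With (9), this proves (P2) without the term $1/N$. Property (P1) is clear.

*Short nonces.* We sample a table, as in Newman's argument [25]. On families $g$ with values in $[0,1]$, the function $\operatorname{Dev}(\pi,\cdot)$ takes values in $[0,N]$ and is $2N$-Lipschitz in the supremum norm. These families have a net of mesh $1/(8N^2)$ and size $(8N^2+1)^{QN^2}$.

Draw independent uniform permutations $\pi_1,\dots,\pi_d$, where $d=\lceil3QN^6\log(8N^2+1)\rceil$. At each net point, Hoeffding's inequality shows that the sample average of $\operatorname{Dev}$ exceeds its mean by $1/(2N)$ with probability at most $e^{-d/(2N^4)}$. By the union bound and the Lipschitz property, some table satisfies
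$$\frac1d\sum_i\operatorname{Dev}(\pi_i,g)\le\mathrm E\operatorname{Dev}(\Pi,g)+\frac1N\quad\text{for all such }g.$$
Identify $\mathcal X^n$ with the field of $N$ elements. Use the permutation $k\mapsto\alpha\pi_i(k)+\beta$, where $i$, $\alpha\ne0$ and $\beta$ are independent and uniform. The affine map gives (P1), and it preserves (P2) by relabeling. The nonce has $\log(dN(N-1))=O(\log(QN))$ nats. ∎

### B. Proof of Proposition 2

We use a change of measure, as in Tyagi and Watanabe [26]. The following inequality keeps the errors from growing with the number of letters.

**Lemma 3.** Let $q\ll\hat q\ll p$ be distributions on $\mathcal X$, and suppose that all positive values of $p$ are at least $1/B$. For $s>0$,
$$D(q\|p)\le(1+1/s)D(q\|\hat q)+(1+s)B^sD(\hat q\|p).$$

*Proof.* Put $x=\hat q/p\in[0,B]$. Then $D(q\|p)=D(q\|\hat q)+\mathrm E_q\log x$. The variational formula for divergence gives
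$$s\,\mathrm E_q\log x\le D(q\|\hat q)+\log\mathrm E_px^{1+s}.$$
On $[0,B]$ we have
$$x^{1+s}-1-(1+s)(x-1)\le s(1+s)B^s(x\log x-x+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. Taking $\mathrm E_p$ gives $\log\mathrm E_px^{1+s}\le s(1+s)B^sD(\hat q\|p)$. ∎

Suppose that the event in Proposition 2 has probability $e^{-nd}>0$. Let $\tilde P$ be the reference law $P$ conditioned on it, so that $D(\tilde P\|P)=nd$. All conditional divergences below are averaged under $\tilde P$.

Enumerate the letters as $(Y_i,Z_i)$, $1\le i\le nt$, and set $U_i=(M,Y^{i-1})$. By the definition of the event and the nonnegativity of divergence,
$$n[L_\sigma(R_{\mathcal A})+\epsilon]\le\mathrm E_{\tilde P}\log\frac{P(Y^{nt}|M)}{P(Y^{nt})}\le D(\tilde P_{Y^{nt}|M}\|P_{Y^{nt}})=\sum_iD(\tilde P_{Y_i|U_i}\|P_{Y_i}).\tag{10}$$

Let $\hat P_{Y_i|U_i}$ be obtained by passing $\tilde P_{Z_i|U_i}$ through $P_{Y_i|Z_i}$. Recall that $M$ is a function of $Z^{nt}$. Data processing, convexity and the chain rule give
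$$\sum_iD(\tilde P_{Y_i|U_i}\|\hat P_{Y_i|U_i})\le\sum_iD(\tilde P_{Y_i|Z^{nt}Y^{i-1}}\|P_{Y_i|Z_i})\le nd,\tag{11}$$
$$\sum_iD(\tilde P_{Z_i|U_i}\|P_{Z_i})\le\sum_iD(\tilde P_{Y_iZ_i|MY^{i-1}Z^{i-1}}\|P_{Y_iZ_i})=nd+H_{\tilde P}(M),\tag{12}$$
$$\sum_iD(\tilde P_{Z_i}\|P_{Z_i})\le nd.\tag{13}$$

Consider block $j$, with input distribution $p$ and output distribution $p_Z$. Let $r_j$ be the average of $D(\tilde P_{Z_i|U_i}\|p_Z)$ over its letters, and let $l_j$ be the average of $D(\hat P_{Y_i|U_i}\|p)$. By (12), $\sum_jr_j\le R_{\mathcal A}+d$. By Property 1 b),
$$l_j\le\eta r_j\quad\text{for }j\ge2.\tag{14}$$
We also have, for a constant $A$ depending only on $(p_K,W)$,
$$l_j\le J_p(r_j)+A\sqrt d.\tag{15}$$

To see this, take $i$ uniform in the block, and let $q_{UZ}$ be the law of $((i,U_i),Z_i)$ under $\tilde P$. Let $p_*$ be the least positive value of $p_Z$, and put $\beta=\sqrt d/p_*$. By (13), convexity and Pinsker's inequality, $q_Z\le(1+\beta)p_Z$.

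Scale $q_{UZ}$ by $1/(1+\beta)$, and assign the missing mass $p_Z-q_Z/(1+\beta)$ to a new value of $U$. The result has $Z$-marginal $p_Z$. With $Y$ drawn from $p_{Y|Z}$, it satisfies
$$I(Z;U)\le r_j+\beta\log(1/p_*),\qquad I(Y;U)\ge l_j/(1+\beta).$$
Property 1 a) now gives (15).

For finite $\sigma$, apply (15) to every block and use the concavity of $J_u$. For $\sigma=\infty$, apply (15) to the first block and (14) to the others. In both cases
$$\sum_jl_j\le L_\sigma(R_{\mathcal A})+d+A_\sigma\sqrt d,$$
where $A_\sigma=\sigma A$ for finite $\sigma$ and $A_\infty=A$. Take $B$ valid for both $p_K$ and $u$. Lemma 3, (10) and (11) yield
$$L_\sigma(R_{\mathcal A})+\epsilon\le(1+1/s)d+(1+s)B^s\big[L_\sigma(R_{\mathcal A})+d+A_\sigma\sqrt d\big].$$
Choose $s$ with $((1+s)B^s-1)L_\sigma(R_{\mathcal A})\le\epsilon/2$. The inequality then forces $d\ge c$ for some $c>0$ independent of $n$, $t$ and $M$. ∎

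### C. Proof of Lemma 2

For $(Y,Z)\sim(p,W)$, set
$$\Gamma(p)=\max_{U\leftrightarrow Z\leftrightarrow Y}\{I(Y;U)-\kappa I(Z;U)\}\ge0.$$
This function is continuous. It is positive on the compact set $\{p:H(p)\ge h\}$, because $\kappa<\eta_h$. Hence there is $c_2>0$ such that
$$\Gamma(p)\ge c_2(H(p)-h)\quad\text{for all }p.\tag{16}$$

We first remove most correlations by conditioning on a few outputs, as in correlation rounding [27]. Order the coordinates uniformly at random, and condition all information quantities on this order. The numbers $e_j=H(Z_{j+1}|Z^j)$ are nonincreasing and lie in $[0,\log|\mathcal Z|]$.

Fix a large integer $l$ and let $n>l^{l+1}$. Some $j\in\{l,l^2,\dots,l^l\}$ satisfies $e_j-e_{lj}\le(\log|\mathcal Z|)/l$. Put $O=Z^j$ and $\mathcal I=\{j+1,\dots,lj\}$. By exchangeability,
$$\sum_{i\in\mathcal I}H(Z_i|O)-H(Z_{\mathcal I}|O)=\sum_{i\in\mathcal I}(e_j-e_{i-1})\le j\log|\mathcal Z|.\tag{17}$$
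For $i\in\mathcal I$ and large $n$ we also have
$$H(Y_i|O)\ge\frac1nH(Y_{j+1}^n|Y^j)\ge h'-\frac jn\log|\mathcal X|\ge\frac{h+h'}2.\tag{18}$$

Given $O$, the letters $Z_i$, $i\in\mathcal I$, are still memoryless outputs of $W$. Pass each one independently through a test channel attaining $\Gamma$ for the conditional law of $Y_i$, and call the output $U_i$. By data processing, the bound in (17) also holds for $U_{\mathcal I}$. Consequently $U=(O,U_{\mathcal I})$ satisfies
$$I(\mathbf Y;U)\ge\sum_{i\in\mathcal I}I(Y_i;U_i|O)-j\log|\mathcal Z|,$$
$$I(Z^{lj};U)\le\sum_{i\in\mathcal I}I(Z_i;U_i|O)+j\log|\mathcal Z|.$$
Put $c_3=c_2(h'-h)/2$. From (16), (18) and $\kappa\le1$,
$$I(\mathbf Y;U)-\kappa I(Z^{lj};U)\ge j\big[(l-1)c_3-2\log|\mathcal Z|\big].\tag{19}$$
Fix an order for which (19) holds.

The strong functional representation lemma [28] realizes $U$ as a function of $Z^{lj}$ and an independent variable $\Omega$, with
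$$H(U|\Omega)\le I(Z^{lj};U)+\log\big(I(Z^{lj};U)+1\big)+c_0$$
for an absolute constant $c_0$. Take $\Omega$ independent of $(\mathbf Y,\mathbf Z)$. Then $I(\mathbf Y;U|\Omega)\ge I(\mathbf Y;U)$.

Choose $l$ so large that, for every $j\ge1$, the right side of (19) exceeds $\log(lj\log|\mathcal Z|+1)+c_0+\log2$. Some value of $\Omega$ then gives a deterministic function $U'$ of $Z^{lj}$ with
$$I(\mathbf Y;U')>\kappa\,[H(U')+\log2].$$
In particular $U'$ is not constant. Its Huffman code has expected length at most $H(U')/\log2+1$, and lengths between $1$ and $b=|\mathcal Z|^{l^{l+1}}$. This code is the required map $f$. ∎

### D. The Erasure Channel

Let $\eta^*$ be the right side of (2). We show that $\eta(p)\ge\eta^*$ whenever $H(p)>0$, and that $\eta(u)\le\eta^*$.

If $H(p)>0$, the squared maximal correlation is $1-\varepsilon$. Next let $y$ have probability $a\in(0,1/2]$, and let $q_Z$ be the point mass at $y$. The ratio of the divergences in Property 1 b) is
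$$\frac{\log(1/a)}{\log(1/a)-\log(1-\varepsilon)}\ge\frac1{1-\log_2(1-\varepsilon)}.$$
Thus $\eta(p)\ge\eta^*$.

For the upper bound put $r=1/\eta^*\ge1$, so that $(1-\varepsilon)\max\{r,2^{r-1}\}\le1$. For $s>0$ and $x=\tanh s$,
$$\frac{\sinh(rs)}{\cosh^{r-1}(s)\sinh s}=\frac r{2x}\int_{-x}^x(1+v)^{r-1}dv\le\max\{r,2^{r-1}\}.$$
For $r\le2$ this follows from concavity of the integrand. For $r\ge2$ the integrand is convex, so its average is largest at $x=1$. Comparing derivatives and using evenness, we obtain
$$\varepsilon+(1-\varepsilon)\cosh(rs)\le\cosh^r s\quad\text{for all real }s.$$

Write the input as $\pm1$ and an erasure as $0$. For uniform input, $\mathrm E[Y|Z]=Z$. The variational formula for divergence gives
$$rs\,\mathrm E_{q_Y}Y=\mathrm E_{q_Z}[rsZ]\le D(q_Z\|p_Z)+r\log\cosh s.$$
Since $D(q_Y\|u)=\sup_s\{s\,\mathrm E_{q_Y}Y-\log\cosh s\}$, we conclude that $rD(q_Y\|u)\le D(q_Z\|p_Z)$. Hence $\eta(u)\le\eta^*$. ∎

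## References

[1] Y. Oohama and B. Santoso, "Universal coding for Shannon ciphers under side-channel attacks," arXiv:2302.01314.

[2] Y. Oohama and B. Santoso, "A framework for Shannon ciphers under side-channel attacks: A strong converse and more," *Proc. ISIT*, 2022.

[3] B. Santoso and Y. Oohama, "Information theoretic security for Shannon cipher system under side-channel attacks," *Entropy*, vol. 21, 2019.

[4] S. Watanabe and Y. Oohama, "Privacy amplification theorem for bounded storage eavesdropper," *Proc. ITW*, 2012.

[5] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[6] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[7] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

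[8] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.

[9] Y. Oohama, "Exponential strong converse for one helper source coding problem," *Entropy*, vol. 21, 2019.

[10] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," *Proc. ISIT*, 2023.

[11] R. Raz, "A time-space lower bound for a large class of learning problems," *Proc. FOCS*, 2017.

[12] S. Garg, P. K. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise," *Proc. APPROX/RANDOM*, 2021.

[13] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

[14] "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

[15] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

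[16] M. Medwed, F.-X. Standaert, J. Großschädl and F. Regazzoni, "Fresh re-keying: Security against side-channel and fault attacks for low-cost devices," *Proc. AFRICACRYPT*, 2010.

[17] A. Duc, S. Dziembowski and S. Faust, "Unifying leakage models: From probing attacks to noisy leakage," *Proc. EUROCRYPT*, 2014.

[18] S. Dziembowski and S. Faust, "Leakage-resilient computation via matrix refreshing," arXiv:2611.04876.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[20] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[21] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan, "Dense subsets of pseudorandom sets," *Proc. FOCS*, 2008.

[22] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

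[23] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[25] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[26] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[27] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[28] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
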